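# Exchanging a bounded number of points gives equal-weight kernel quadrature within a constant factor of the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-exchanging method of Oshiro and Tanaka brings the squared worst-case error of an $N$-point equal-weight formula down to the level $4/N$, with contraction factor $1-1/N$ per iteration. We keep this factor and replace $4/N$ by a constant multiple of the global minimum. Our method exchanges at most $m$ points per iteration, where $m$ is independent of $N$. The result holds for Sobolev kernels of every order $s>d/2$ on Lipschitz domains of dimension $d\ge2$, for every doubling measure, and for arbitrary initial nodes. For densities bounded above and below, it gives the optimal error $O(N^{-s/d})$ after $O(N\log N)$ iterations. A periodic example shows that $m$ has to grow with $s$.

**Keywords** kernel quadrature, equal weights, worst-case error, point exchange, Sobolev space, doubling measure

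## 1. Introduction

Equal-weight quadrature represents a probability measure by an unweighted sample. In a reproducing kernel Hilbert space (RKHS), its worst-case error is an explicit function of the nodes. This function is non-convex, so it is not clear how close a descent method can come to its minimum.

Oshiro and Tanaka [1] proposed to improve $N$ given nodes by exchanging one node at a time. They proved that the squared error decreases geometrically to the level $4/N$. Their theorem leaves two questions.

(1) Can an exchange method exploit the full smoothness of the kernel, instead of giving the Monte Carlo order?

(2) Are the resulting nodes comparable with the best $N$ nodes for the given measure?

In this paper, we answer both questions affirmatively for Sobolev kernels and doubling measures, by allowing a bounded number of nodes to be exchanged together. Our bound has the same form as that of [1], but its limiting level is optimal up to a constant for each measure and each $N$. The proof also determines the order of this optimum.

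## 2. Preliminaries

Let $E\subset\mathbb R^d$ be compact, let $K$ be a continuous positive definite kernel with RKHS $\mathcal H_K(E)$, and let $\mu$ be a Borel probability measure on $E$. For a finite signed measure $\eta$ on $E$, we write $\eta(f)=\int f\,d\eta$. We denote its operator norm on $\mathcal H_K(E)$ by $\|\eta\|$ and its total variation by $|\eta|$. For $X=(x_1,\dots,x_N)\in E^N$, put
$$
I_X=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad g_\mu(I_X)=\|I_X-\mu\|^2,\qquad G_N=\min_{X\in E^N}g_\mu(I_X).
$$
Nodes may coincide, and we always distinguish them by their indices.

**Definition 1** An *$m$-exchange* replaces the nodes $x_i$ $(i\in J)$ by points $y_i\in E$, where $J$ has at most $m$ elements. We represent it by $\sigma=\sum_{i\in J}(\delta_{y_i}-\delta_{x_i})$.

Let $e\in\mathcal H_K(E)$ be the Riesz representer of $I_X-\mu$. If $\sigma$ changes $X$ into $X'$, then
$$
g_\mu(I_{X'})=g_\mu(I_X)+\frac2N\sigma(e)+\frac1{N^2}\|\sigma\|^2. \tag{1}
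$$

**Assumption 2** Let $s>d/2$, $\beta=s-d/2$, $\ell=\lfloor s\rfloor$ and $\theta=s-\ell$.

(A1) $E$ is the closure of a bounded connected Lipschitz domain $\Omega$.

(A2) $\mathcal H_K(E)$ equals the restriction $H^s(E)$ of $H^s(\mathbb R^d)$, with equivalent norms, and $\ell>\beta$.

(A3) $\mu$ is doubling: $\mu(B(x,2r))\le c_\mu\,\mu(B(x,r))$ for all $x\in E$ and $r>0$.

The condition $\ell>\beta$ is automatic if $d\ge2$ or if $s$ is an integer, and it implies $s\ge1$. The Matérn kernel of smoothness $\beta$ has the RKHS required in (A2). Condition (A3) allows densities that vanish or blow up like a power, and also some singular measures. Assumption 2 is in force unless we say otherwise.

The positive constants $c,C$ may change from line to line and depend only on $E,K,s,c_\mu$. Balls are closed, $r(B)$ is the radius of $B$, and $aB$ is the concentric ball of radius $a\,r(B)$. By translating and dilating one fixed smooth function, we obtain cutoffs $0\le\chi_B\le1$ that are supported in $B$ and equal $1$ on $\frac12B$. The space of polynomials of degree at most $k$ is $\Pi_k$. Iterating (A3) gives
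$$
\mu(B(x,r))\ge c\,r^C\qquad(x\in E,\ 0<r\le1). \tag{2}
$$

We use Sobolev–Slobodeckij norms and three standard facts.

(F1) There are $c_0,r_0\in(0,1)$ such that $E\cap B(z,R)$ contains a ball of radius $c_0R$ whenever $z\in E$ and $R\le r_0$.

(F2) For $f\in C^\infty(\mathbb R^d)$,
$$
\min_{a\in\mathbb R}\|f-a\|_{H^s(E)}\le C\Big(\|\nabla f\|_{L^2(\Omega)}+\sum_{|\alpha|=\ell}\|\partial^\alpha f\|_{H^\theta(\Omega)}\Big).
$$

(F3) For a ball $B$ and $f\in H^s(B)$, we have $\min_{p\in\Pi_\ell}\|f-p\|_{L^\infty(B)}\le C\,r(B)^\beta|f|_{H^s(B)}$, where $|\cdot|_{H^s(B)}$ is the top-order seminorm.

Fact (F1) follows from the cone condition. Fact (F2) combines the Poincaré inequality, the bound on intermediate derivatives and the extension theorem [10, Chapter 1]. Fact (F3) is the Bramble–Hilbert lemma [11] with the Sobolev embedding and scaling.

**Lemma 3** Consider finitely many balls $B_i$ of radii $R_i\le C$ such that no point lies in more than $C$ of them.

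(a) Let $\gamma\in\{\theta,s\}$. If $f_i$ is smooth, is supported in $B_i$, and satisfies $|\partial^\alpha f_i|\le a_iR_i^{-|\alpha|}$ for $|\alpha|\le\lfloor\gamma\rfloor+1$, then
$$
\Big\|\sum_if_i\Big\|_{H^\gamma(\mathbb R^d)}^2\le C\sum_ia_i^2R_i^{d-2\gamma}.
$$

(b) Every finite signed measure $\eta$ on $E$ satisfies $\sum_iR_i^{2\beta}\eta(\chi_{B_i})^2\le C\|\eta\|^2$.

**Proof** At each point, and at each pair of points in the Slobodeckij integral, only boundedly many $f_i$ contribute. Hence $\|\sum f_i\|_{H^\gamma}^2\le C\sum\|f_i\|_{H^\gamma}^2$, and scaling gives (a).

Let $T$ be the sum in (b), and put $f=\sum R_i^{2\beta}\eta(\chi_{B_i})\chi_{B_i}$. By (a), $\|f\|_{H^s}^2\le CT$. Thus $T=\eta(f)\le C\|\eta\|T^{1/2}$. (QED)

**Lemma 4** Let $\eta$ be a finite signed measure supported in $E\cap B(z,R)$, where $R\le4$.

(a) If $\eta$ vanishes on $\Pi_{\ell-1}$, then $\|\eta\|\le CR^\beta|\eta|$.

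(b) If $\eta(1)=0$, then $\|\eta\|\le CR^{1-d/2}|\eta|$.

**Proof** In case (a), Taylor's formula gives $|\hat\eta(\xi)|\le C|\eta|\min(1,R|\xi|)^\ell$. By (A2),
$$
\|\eta\|^2\le C|\eta|^2\int_{\mathbb R^d}\min(1,R|\xi|)^{2\ell}|\xi|^{-2s}\,d\xi\le C|\eta|^2R^{2\beta}.
$$
The integral converges because $0<\beta<\ell$. Part (b) follows from $\|\eta\|\le C|\eta|$ if $d\ge2$, and from $H^s\subset H^1\subset C^{1/2}$ if $d=1$. (QED)

The next lemma corrects moments by moving points. This use of the implicit function theorem goes back to the theory of averaging sets [12]. Put $D=\dim\Pi_\ell$ and $U=B(0,5/c_0)$.

**Lemma 5** There are disjoint balls $U_1,\dots,U_D\subset B(0,1/2)$ with a common radius $\tau$, and a constant $c_1>0$, such that every $v\in U_1\times\dots\times U_D$ has the following properties.

(a) Interpolation by $\Pi_\ell$ at $v_1,\dots,v_D$ is uniquely solvable, and the Lagrange polynomials are bounded by $C$ on $U$.

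(b) Let $\xi$ be a linear functional on $\Pi_\ell$ with $\xi(1)=0$ and $|\xi(p)|\le c_1\|p\|_{L^\infty(U)}$. Then there are $v_j'\in B(0,1)$ such that $\sum_j\big(p(v_j')-p(v_j)\big)=\xi(p)$ for all $p\in\Pi_\ell$.

**Proof** Take small balls around a $\Pi_\ell$-unisolvent set in $B(0,1/4)$. Continuity and compactness give (a).

For (b), consider the smooth map $v\mapsto\sum_j\delta_{v_j}$ into the affine hyperplane $\{\xi\in\Pi_\ell^*:\xi(1)=D\}$. A polynomial $p$ annihilates the range of its derivative exactly when $\nabla p(v_j)=0$ for all $j$. By (a), such a polynomial is constant. The map is therefore a submersion at every point of the compact set $\prod_jU_j$. The implicit function theorem gives (b), with $c_1$ uniform on this set. (QED)

## 3. Existing methods

### 3.1 Point-exchanging method

The method of [1] selects one outgoing and one incoming point by using the linear term of (1). For $\|\delta_x\|=1$, Theorem 3 of [1] states that the formula $I^{(t)}$ after $t$ iterations satisfies
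$$
g_\mu(I^{(t)})\le\frac4N+\Big(g_\mu(I^{(0)})-\frac4N\Big)\Big(1-\frac1N\Big)^t. \tag{3}
$$

### 3.2 Other optimization methods

The general bounds for kernel herding and greedy minimization give the error $N^{-1/2}$ up to logarithms [2, 3]. Kernel thinning [4] reaches $N^{-1}$ up to logarithms in favorable cases. It ends with single exchanges, but its rate comes from an earlier random splitting stage. Chen et al. [5] show that stationary nodes integrate each fixed function faster than their worst-case error decays.

Karvonen and Santin [6] prove that sequential Bayesian quadrature has error $O(N^{-s/d})$ for Sobolev kernels and doubling measures. Their setting is the closest to ours, but their weights are optimized freely.

### 3.3 Direct constructions

Equal-weight formulas with error $O(N^{-s/d})$ exist for the uniform measure on a sphere [8], and for densities bounded above and below on a cube [9, Appendix I]. Colasanto et al. [7] determine the optimal order for Ahlfors regular measures and power kernels, which correspond to $d/2<s<d/2+1$. These results rely on designs or equal-mass partitions.

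### 3.4 Problems in the existing methods

(1) The equal-weight rates in [1–4] do not go below $N^{-1}$, however smooth the kernel is.

(2) The direct constructions require regular measures and do not describe what a descent method finds.

(3) For doubling measures, the rate of [6] can be unattainable with equal weights (Section 5.1). The appropriate benchmark is then $G_N$ itself. To our knowledge, no method has been shown to reach it up to a constant in this generality.

## 4. Proposed method

### 4.1 Multiple point-exchanging method

We retain the quadratic term of (1) and let several nodes move together. Multiple swaps are a familiar device in local search, for example for the $k$-median problem [13].

**Algorithm 1**

1. Choose $m\ge1$ and any $X^{(0)}\in E^N$.
2. For $t=0,1,\dots$, obtain $X^{(t+1)}$ from $X^{(t)}$ by an $m$-exchange that minimizes (1).

A minimizer exists by compactness. The empty exchange is allowed, so the error never increases. We write $I^{(t)}=I_{X^{(t)}}$.

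**Theorem 6** Under Assumption 2, there are $m_0$ and $C_0$, depending only on $E,K,s,c_\mu$, with the following property. For all $m\ge m_0$, $N\ge1$, $X^{(0)}\in E^N$ and $t\ge0$, Algorithm 1 satisfies
$$
g_\mu(I^{(t)})\le C_0G_N+\big(g_\mu(I^{(0)})-C_0G_N\big)\Big(1-\frac1N\Big)^t. \tag{4}
$$
In particular, if no $m_0$-exchange improves $X$, then $g_\mu(I_X)\le C_0G_N$.

The proof rests on three lemmas. They involve the non-decreasing function
$$
S(u)=\sup\sum_i\mu(B_i)^2\,r(B_i)^{2\beta},
$$
where the supremum is over finite families of disjoint balls $B_i\subset E$ with $\mu(B_i)\le u$. For $u\le1$, the set $E$ contains $\lceil1/u\rceil$ disjoint balls of radius $cu^{1/d}$, and one of them has mass at most $u$. Thus (2) gives
$$
S(u)\ge c\,u^C\qquad(0<u\le1). \tag{5}
$$

### 4.2 Single exchanges and a lower bound

Put $\kappa=\max_{x,y\in E}\|\delta_x-\delta_y\|^2$. By convexity, $g_\mu(I_X)\le\kappa$ for all $X$. The first lemma is the averaging argument underlying [1] and does not need Assumption 2.

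**Lemma 7** Some $1$-exchange gives $g_\mu(I_{X'})\le(1-2/N)\,g_\mu(I_X)+\kappa/N^2$.

**Proof** Choose $i$ uniformly and $y$ with distribution $\mu$. The mean of $e(y)-e(x_i)$ is $-g_\mu(I_X)$. Take the mean of (1). (QED)

If $\|\delta_x\|=1$, then $\kappa\le4$. Hence Algorithm 1 retains the guarantee (3) for every continuous normalized kernel and every $m\ge1$.

**Lemma 8** For each $\Lambda\ge1$ there is $C_\Lambda$, depending only on $\Lambda,E,K,s,c_\mu$, such that $S(\Lambda/N)\le C_\Lambda G_N$ for all $N$.

**Proof** Fix $X\in E^N$ and put $\lambda=I_X-\mu$. Let $B\subset E$ be a ball with $\mu(B)\le\Lambda/N$. It contains $\lceil2\Lambda\rceil$ disjoint balls of radius $c_\Lambda r(B)$. One of them, say $B'$, has $\mu(B')\le1/(2N)$.

If $\frac12B'$ contains a node, then $\lambda(\chi_{B'})\ge1/N-\mu(B')\ge\mu(\frac14B')$. Otherwise, $-\lambda(\chi_{\frac12B'})\ge\mu(\frac14B')$. By doubling, $\mu(\frac14B')\ge c_\Lambda'\mu(B)$.

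Do this for each ball of a family in the definition of $S(\Lambda/N)$. The chosen cutoffs have disjoint supports, so Lemma 3(b) gives $\sum_i\mu(B_i)^2r(B_i)^{2\beta}\le C_\Lambda\|\lambda\|^2$. (QED)

### 4.3 Descent by a bounded exchange

**Lemma 9** There are positive integers $L,m_0$ and a number $\varepsilon_0>0$, depending only on $E,K,s,c_\mu$, such that the following holds. If
$$
S(L^2/N)\le g_\mu(I_X)\le\varepsilon_0^2,
$$
then some $m_0$-exchange gives $g_\mu(I_{X'})\le(1-1/N)\,g_\mu(I_X)$.

The idea is to round a local fractional exchange of about $L$ nodes to a true exchange with the same polynomial moments. The gain grows with $L$, whereas the rounding and the moment correction involve a number of nodes independent of $L$.

Coverings adapted to the gaps of a point set appear in [14], and a related estimate of gaps by the quadrature error appears in [6]. The rounding uses Carathéodory's theorem and the vertex argument familiar from [15].

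**Proof** Put $n_0=\lceil2(D+1)/c_1\rceil$. Let $L$ be an integer with $L^2/(2c_\mu)\ge L+n_0$, and set $m_0=L+n_0D$. We fix $L$ at the end. *No constant in this proof depends on $L$.*

Write $\lambda=I_X-\mu$ and $\varepsilon=\|\lambda\|$. Then $\lambda(e)=\varepsilon^2$, and $\varepsilon>0$ by (5). Suppose that the conclusion fails. By (1), every $m_0$-exchange satisfies
$$
-\sigma(e)\le\frac{\varepsilon^2}2+\frac{\|\sigma\|^2}{2N}. \tag{6}
$$

*Step 1: thin balls.* Call a ball $B\subset E$ *thin* if at least one of the following holds:
$$
\text{(i) }\ \mu(B)\,r(B)^{2\beta}\le\varepsilon^2,\qquad
\text{(ii) }\ \mu(B)\le\frac{L^2}N,\qquad
\text{(iii) }\ I_X(B)\le\frac{\mu(B)}{2c_\mu}.
$$
Every finite family of disjoint thin balls $T_i$ satisfies
$$
\sum_i\mu(T_i)^2r(T_i)^{2\beta}\le C\varepsilon^2. \tag{7}
$$
Indeed, the balls of type (i) contribute at most $\varepsilon^2\sum_i\mu(T_i)\le\varepsilon^2$. Those of type (ii) contribute at most $S(L^2/N)\le\varepsilon^2$. For type (iii), we have $-\lambda(\chi_B)\ge\mu(\frac12B)-I_X(B)\ge\mu(B)/(2c_\mu)$, and Lemma 3(b) applies.

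Put $\Gamma=2/(c_0\tau)$. By (2) and (7), we can choose $\varepsilon_0$ so that every thin ball has radius at most $r_0/\Gamma$.

*Step 2: a covering.* Define
$$
R(x)=\sup\Big\{\Gamma h-\frac{|x-a|}{100}\ :\ B(a,h)\text{ is thin}\Big\}.
$$
This function is $\frac1{100}$-Lipschitz and at most $r_0$. All sufficiently small balls in $E$ satisfy (i), so (F1) shows that $\min_ER>0$.

Choose a maximal family of points $z_q\in E$ such that the balls $B(z_q,R(z_q)/8)$ are disjoint. This family is finite. Put $R_q=R(z_q)$ and $B_q=B(z_q,R_q)$. By maximality, each $x\in E$ satisfies $|x-z_q|\le(R(x)+R_q)/8$ for some $q$, which implies $x\in\frac12B_q$.

If $4B_q$ meets $4B_{q'}$, the Lipschitz bound gives $R_{q'}\le1.1R_q$. By comparing volumes, each $4B_q$ meets at most $C$ of the balls $4B_{q'}$. Write $q'\sim q$ if $B_{q'}$ meets $B_q$. In that case $B_{q'}\subset4B_q$ and $B_q\subset4B_{q'}$.

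The functions $\phi_q=\chi_{B_q}\prod_{q'<q}(1-\chi_{B_{q'}})$ are non-negative and sum to $1$ on $E$. They satisfy $|\partial^\alpha\phi_q|\le CR_q^{-|\alpha|}$ for $|\alpha|\le\ell+1$.

By (F1), choose $B(z_q^*,c_0R_q)\subset E\cap B_q$, and use the local coordinate $v$ given by $x=z_q^*+c_0R_qv$. In this coordinate, $4B_q$ lies in $U$. Call the images of $U_1,\dots,U_D$ the *cells* of $B_q$. A cell is not thin, since otherwise $R(z_q)\ge2R_q-R_q/100>R_q$. Consequently,
$$
\mu(B_q)R_q^{2\beta}>\varepsilon^2,\qquad\mu(B_q)>L^2/N, \tag{8}
$$
and every cell contains at least $L^2/(2c_\mu)\ge L+n_0$ nodes. A *stencil* is a choice of one node from each cell of $B_q$.

Put $b_q=\mu(B_q)+I_X(B_q)$. We claim that
$$
\sum_qb_q^2R_q^{2\beta}\le C\varepsilon^2. \tag{9}
$$
For each $q$, choose a thin ball $T_q=B(a_q,h_q)$ with $\Gamma h_q-|z_q-a_q|/100\ge R_q/2$. Then $R_q\le Ch_q$ and $|z_q-a_q|\le Ch_q$. Selecting greedily in order of decreasing radius gives a disjoint subfamily such that each $T_q$ meets a selected ball $T_{i(q)}$ with $h_{i(q)}\ge h_q$. Thus $B_q\subset CT_{i(q)}$. Bounded overlap and doubling give
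$$
\sum_{q:\,i(q)=i}\mu(B_q)^2R_q^{2\beta}\le Ch_i^{2\beta}\Big(\sum_{q:\,i(q)=i}\mu(B_q)\Big)^2\le Ch_i^{2\beta}\mu(T_i)^2.
$$
By (7), $\sum_q\mu(B_q)^2R_q^{2\beta}\le C\varepsilon^2$. Finally,
$$
b_q\le(\mu+I_X)(\chi_{2B_q})\le2c_\mu\,\mu(B_q)+|\lambda(\chi_{2B_q})|,
$$
and Lemma 3(b) proves (9).

*Step 3: rounding.* Extend $e$ to $\mathbb R^d$ so that $\|e\|_{H^s(\mathbb R^d)}\le C\varepsilon$, and put
$$
\omega_q=\min_{p\in\Pi_\ell}\|e-p\|_{L^\infty(4B_q)},\qquad
w_q=\frac{\varepsilon^2+\omega_q}L+\frac{LR_q^{2\beta}}N.
$$
Call a signed measure *$q$-admissible* if it has the form
$$
\eta=\eta_0+\sum_{i:\,x_i\in4B_q}t_i\delta_{x_i},
$$
where $\eta_0$ is a non-negative measure on $E\cap4B_q$ and
$$
|t_i|\le1/L,\qquad\sum_i|t_i|\le1,\qquad\eta(1)=0,\qquad\|\eta\|\le R_q^\beta.
$$
We claim that every $q$-admissible $\eta$ satisfies
$$
-\eta(e)\le Cw_q. \tag{10}
$$

Absorb the terms with $t_i>0$ into $\eta_0$. Then $L\eta=L\eta_0-\sum_ia_i\delta_{x_i}$ with $a_i\in[0,1]$. The two parts have the same mass, which is at most $L$.

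Let $V=\Pi_\ell+\mathbb Re$, so that $1\in V$ and $\dim V\le D+1$. By Carathéodory's theorem, we can replace $L\eta_0$ by a non-negative measure with at most $D+1$ atoms in $E\cap4B_q$ and the same integrals on $V$. We also replace $(a_i)$ by a vertex of the polytope
$$
\Big\{(a_i'):\ 0\le a_i'\le1,\ \ \sum_ia_i'f(x_i)=\sum_ia_if(x_i)\ \text{ for all }f\in V\Big\}.
$$
A vertex has at most $D+1$ coordinates outside $\{0,1\}$.

Round all coefficients of both parts down to integers. Then delete unit masses from the heavier part until the two masses agree. Each part loses mass at most $D+1$ in total. The difference of the two parts is now an $L$-exchange $\sigma_0$, and
$$
|(L\eta-\sigma_0)(f)|\le2(D+1)\|f\|_{L^\infty(4B_q)}\qquad(f\in V). \tag{11}
$$

Each cell has at least $n_0$ nodes that $\sigma_0$ does not remove. Form $n_0$ disjoint stencils from them. In the local coordinate, the restriction of $(L\eta-\sigma_0)/n_0$ to $\Pi_\ell$ satisfies the hypothesis of Lemma 5(b), by (11). Move each stencil within $B(z_q^*,c_0R_q)$ so as to produce this functional.

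Together with $\sigma_0$, these moves form an $m_0$-exchange $\sigma$ such that $\sigma-L\eta$ vanishes on $\Pi_\ell$. Since $|\sigma-L\eta|\le CL$, Lemma 4(a) and admissibility give $\|\sigma\|\le CLR_q^\beta$. If $p$ attains $\omega_q$, then $e-p\in V$, and (11) gives
$$
|(\sigma-L\eta)(e)|=|(\sigma-L\eta)(e-p)|\le\big(2(D+1)+2n_0D\big)\omega_q.
$$
Substituting these bounds into (6) and dividing by $L$ proves (10).

*Step 4: local polynomials.* Choose $L$ disjoint stencils in $B_q$, and let $J_q$ be the set of their $LD$ indices. Given $f$, interpolate it on each stencil by an element of $\Pi_\ell$, discard the terms of degree $\ell$ in the local coordinate, and average the $L$ results. By Lemma 5(a), this defines an operator
$$
P_qf=\frac1L\sum_{i\in J_q}f(x_i)\,\pi_{q,i},\qquad\pi_{q,i}\in\Pi_{\ell-1},\quad\|\pi_{q,i}\|_{L^\infty(4B_q)}\le C,
$$
which reproduces $\Pi_{\ell-1}$. Put $p_q=P_qe$. We apply (10) to three kinds of measures.

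First, consider the functional $f\mapsto-\lambda(\phi_q(f-P_qf))$. It is the measure
$$
\phi_q\mu-\frac1N\sum_i\phi_q(x_i)\delta_{x_i}+\frac1L\sum_{i\in J_q}\lambda(\phi_q\pi_{q,i})\delta_{x_i}.
$$
We have $|\lambda(\phi_q\pi_{q,i})|\le Cb_q$, and $1/N\le b_q/L$ by (8). Thus each node coefficient has modulus at most $Cb_q/L$, and these moduli sum to at most $Cb_q$. The measure vanishes on $\Pi_{\ell-1}$ and has total variation at most $Cb_q$. By Lemma 4(a), it becomes $q$-admissible after division by $Cb_q$. Hence
$$
\lambda(\phi_q(e-p_q))\le Cb_qw_q. \tag{12}
$$

Second, for $q'\sim q$ and $x\in B_q$, consider $f\mapsto\pm(P_{q'}f-P_qf)(x)$. These functionals use at most $2LD$ nodes in $4B_q$, with coefficients bounded by $C/L$, and they vanish on $\Pi_{\ell-1}$. By Lemma 4(a), they become $q$-admissible after division by a constant.

Third, for $x\in B_q$, consider $f\mapsto\pm R_q^s\,\partial_jP_qf(x)$. These functionals vanish on constants and use $LD$ nodes, with coefficients bounded by $CR_q^{s-1}/L\le C/L$. By Lemma 4(b), their norms are at most $CR_q^{1-d/2}R_q^{s-1}=CR_q^\beta$. They too become $q$-admissible after division by a constant.

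Applying (10) to the last two kinds gives
$$
|p_{q'}-p_q|\le Cw_q\quad(q'\sim q),\qquad|\nabla p_q|\le Cw_qR_q^{-s}\qquad\text{on }B_q. \tag{13}
$$

*Step 5: summation.* Put
$$
f=\sum_q\phi_qp_q,\qquad F_q=\sum_{q'\sim q}\phi_{q'}(p_{q'}-p_q),\qquad W^2=\sum_qw_q^2R_q^{-2\beta}.
$$
On $\Omega\cap B_q$ we have $f=p_q+F_q$. By (13) and the equivalence of norms on polynomials,
$$
|\partial^\alpha F_q|\le Cw_qR_q^{-|\alpha|}\quad\text{on }B_q\qquad(|\alpha|\le\ell+1).
$$
Since $s\ge1$ and $R_q\le1$, it follows that $|\nabla f|\le Cw_qR_q^{-s}$ on $\Omega\cap B_q$. Hence $\|\nabla f\|_{L^2(\Omega)}\le CW$.

For $|\alpha|=\ell$ we have $\partial^\alpha p_q=0$, so $\partial^\alpha f=\sum_q\phi_q\partial^\alpha F_q$ on $\Omega$. Lemma 3(a), with $\gamma=\theta$ and amplitudes $Cw_qR_q^{-\ell}$, gives $\|\partial^\alpha f\|_{H^\theta(\Omega)}\le CW$. Because $\lambda(1)=0$, fact (F2) yields $|\lambda(f)|\le C\varepsilon W$. Using (12), (9) and the Cauchy–Schwarz inequality, we obtain
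$$
\varepsilon^2=\lambda(f)+\sum_q\lambda(\phi_q(e-p_q))\le C\varepsilon W+C\sum_qb_qw_q\le C\varepsilon W. \tag{14}
$$

It remains to estimate $W$. From (8), (9), (F3) and bounded overlap,
$$
\begin{aligned}
\sum_q\varepsilon^4R_q^{-2\beta}&\le\varepsilon^2\sum_q\mu(B_q)\le C\varepsilon^2,\\
\sum_q\omega_q^2R_q^{-2\beta}&\le C\sum_q|e|^2_{H^s(4B_q)}\le C\varepsilon^2,\\
\sum_q\frac{R_q^{2\beta}}{N^2}&\le\frac1{L^4}\sum_qb_q^2R_q^{2\beta}\le\frac{C\varepsilon^2}{L^4}.
\end{aligned}
$$
Therefore $W\le C\varepsilon/L$, and (14) gives $\varepsilon^2\le C\varepsilon^2/L$. Choosing $L$ larger than this constant gives a contradiction. (QED)

**Proof of Theorem 6** Take $L,m_0,\varepsilon_0$ from Lemma 9. By (5), there is a constant $C_1\ge1$ such that $F:=C_1S(L^2/N)$ exceeds $\kappa$ whenever $N<\kappa/\varepsilon_0^2$.

Suppose that $g_\mu(I_X)\ge F$. Since $g_\mu(I_X)\le\kappa$, we have $N\ge\kappa/\varepsilon_0^2$. If $g_\mu(I_X)\ge\kappa/N$, we use Lemma 7. Otherwise $g_\mu(I_X)\le\varepsilon_0^2$, and we use Lemma 9. In both cases, some $m_0$-exchange multiplies $g_\mu(I_X)$ by at most $1-1/N$.

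A global minimizer admits no such exchange, so $G_N<F$. Together with Lemma 8, this gives
$$
G_N\le C_1S(L^2/N)\le C_0G_N. \tag{15}
$$

If $g_\mu(I^{(t)})<F$, the next iteration does not increase the error. Hence, in every case,
$$
g_\mu(I^{(t+1)})\le\Big(1-\frac1N\Big)g_\mu(I^{(t)})+\frac{C_0G_N}N.
$$
Subtracting $C_0G_N$ and iterating proves (4). For the last assertion, start Algorithm 1 at $X$ with $m=m_0$, always choose the empty exchange, and let $t\to\infty$. (QED)

## 5. Consequences and examples

### 5.1 Rates of convergence

**Corollary 10** Let $m\ge m_0$. For $t\ge CN\log(2N)$, we have
$$
g_\mu(I^{(t)})\le(C_0+1)G_N\le CN^{-2\min(s/d,\,1)}.
$$
If $\mu$ also dominates a positive multiple of Lebesgue measure on $E$, then $G_N=O(N^{-2s/d})$.

**Proof** By (5) and (15), $G_N\ge cN^{-C}$. The first inequality follows from (4) and $g_\mu(I^{(0)})\le\kappa$.

By (15), it remains to bound $S(u)$. Take disjoint balls in $E$ with masses $\mu_i\le u$ and radii $h_i$. Then $\sum\mu_i\le1$ and $\sum h_i^d\le C$. Put $a=2\beta/d$, so that $1+a=2s/d$. If $a\ge1$, then $\sum\mu_i^2h_i^{2\beta}\le Cu^2$. If $a<1$, Hölder's inequality gives
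$$
\sum_i\mu_i^2h_i^{2\beta}\le u^{1+a}\sum_i\mu_i^{1-a}(h_i^d)^a\le Cu^{1+a}.
$$
Under the additional hypothesis, $h_i^d=O(u)$, so the sum is $O(u^{1+a})$ for every $a$. (QED)

Thus the order $1/N$ in (3) is improved by a power of $N$ for every measure covered by Theorem 6.

A density bounded above and below satisfies (A3), by (F1). In this case, a packing by balls of radius comparable to $N^{-1/d}$ in (15) shows that $G_N\asymp N^{-2s/d}$.

Other orders also occur. For the density proportional to $|x|^b$ on $[0,1]^d$ with $b>0$, a single ball near the origin gives $G_N\ge cN^{-2-2\beta/(d+b)}$. If $s>d$ and $b$ is large, no equal-weight formula has error $O(N^{-s/d})$. Algorithm 1 still attains the best possible order.

As in the experiments of [1], the incoming points can be restricted to a finite set. Indeed, $x\mapsto\delta_x$ is Hölder continuous and $G_N\ge cN^{-C}$. For fixed $m$, rounding the incoming points to a net of polynomial size in $N$ therefore changes (1) by at most $G_N/N$, and (4) holds with $C_0+1$ in place of $C_0$. Given the values of $K$ and of $\int K(\cdot,y)\,d\mu(y)$, each iteration is then a finite search of polynomial size.

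### 5.2 The number of exchanged points

We use the periodic analogue of our setting, where errors can be computed explicitly. Let $\mu$ be uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let
$$
K(x,y)=\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-s}\cos\big(2\pi k\cdot(x-y)\big).
$$
In this subsection, distances are taken on the torus and constants depend on $d,s,m$.

**Theorem 11** Let $m\ge1$ and $s>d/2+4m-3$. Then $g_\mu(I_X)/G_N$ is unbounded over the configurations $X$ that no $m$-exchange improves. For $m=1$, there are such configurations with arbitrarily large $N$ and $g_\mu(I_X)\ge cN^{-s/(s-1)}$.

**Proof** For integers $M\ge n\ge1$, let $X$ be the lattice $n^{-1}\mathbb Z\times(M^{-1}\mathbb Z)^{d-1}$ modulo $\mathbb Z^d$. Then $N=nM^{d-1}$ and
$$
e(x)=\sum_{0\ne k\in n\mathbb Z\times(M\mathbb Z)^{d-1}}(1+|k|^2)^{-s}\cos(2\pi k\cdot x).
$$
At every node, $e$ equals $e(0)=g_\mu(I_X)\asymp n^{-2s}$. Since $2s-2>d$, the inequality $1-\cos u\le u^2/2$ gives $e(0)-e(y)\le Cn^{2-2s}\operatorname{dist}(y,X)^2$.

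Consider an $m$-exchange $\sigma$ that removes nodes $x_i$ and inserts points $y_j$. Put $h=\max_j\min_i|y_j-x_i|$ and $H=M^{2-2m}$. Then $-\sigma(e)\le Cn^{2-2s}h^2$. We claim that
$$
\|\sigma\|\ge cH^2h. \tag{16}
$$

Let $\varrho(u)=\sum_{l=1}^d\sin^2(\pi u_l)\asymp|u|^2$, and define
$$
Q=\prod_i\varrho(\cdot-x_i),\qquad Q_i=\prod_{i'\ne i}\varrho(\cdot-x_{i'}),
$$
with products over the removed nodes. All test functions below are trigonometric polynomials with bounded degrees and coefficients, so their RKHS norms are bounded.

The nodes are $1/M$-separated. The function $Q$ is non-negative and vanishes at the removed nodes, so $\sigma(Q)\ge cHh^2$. This proves (16) if $h\ge c_*H$, where $c_*>0$ is a small constant chosen below.

Let $h<c_*H$. Assign each $y_j$ to a nearest removed node, and let $n_i$ be the number of points assigned to $x_i$. Then
$$
\sigma(Q_i)=(n_i-1)Q_i(x_i)+O(h),\qquad Q_i(x_i)\ge cH.
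$$
If some $n_i\ne1$ and $c_*$ is small, then $\|\sigma\|\ge cH$, which implies (16).

Otherwise, relabel the points so that $y_i$ is assigned to $x_i$ and $|y_1-x_1|=h$. Choose a coordinate $l$ with $|(y_1-x_1)_l|\ge h/\sqrt d$, and put $f(x)=Q_1(x)\sin(2\pi(x-x_1)_l)$. This function vanishes at all removed nodes. Moreover, $|f(y_1)|\ge cHh$ and $|f(y_i)|\le Ch^2$ for $i\ne1$. For small $c_*$ we get $|\sigma(f)|\ge cHh$, which proves (16).

By (1) and (16), no $m$-exchange improves $X$ provided that
$$
NM^{8m-8}\le cn^{2s-2}. \tag{17}
$$

Fix an integer $A\ge1$ and take $M=A^dn$. Since $d+8m-8<2s-2$, condition (17) holds for large $n$. Here $N=(A^{d-1}n)^d$, so the cubic lattice shows that $G_N\le C(A^{d-1}n)^{-2s}$. Hence $g_\mu(I_X)/G_N\ge cA^{2s(d-1)}$, and $A$ is arbitrary.

For $m=1$ and large $n$, take instead the largest $M$ allowed by (17). Then $M\ge n$ and $N\asymp n^{2s-2}$, which gives the last assertion. (QED)

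## 6. Conclusion

We replaced the level $4/N$ in the convergence theorem of [1] by a constant multiple of the smallest possible squared error, with the same contraction factor. The number of points exchanged per iteration is independent of $N$. In the periodic setting, this number must grow at least linearly with the smoothness.

The value of $m_0$ given by the proof is not explicit and may be large, so we make no claim of practical efficiency. Theorem 6 does not cover analytic kernels, or the one-dimensional case with $s-\lfloor s\rfloor\ge1/2$. For these cases we have proved only Lemma 7. Determining the smallest admissible $m$ remains open.

## References

[1] R. Oshiro and K. Tanaka, Effective methods for obtaining good points for quadrature in reproducing kernel Hilbert spaces, JSIAM Letters, 12 (2020), 61–64.

[2] Y. Chen, M. Welling and A. Smola, Super-samples from kernel herding, in: Proc. of UAI'10, pp. 109–116, AUAI Press, 2010.

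[3] L. Pronzato, Performance analysis of greedy algorithms for minimising a maximum mean discrepancy, arXiv:2101.07564.

[4] R. Dwivedi and L. Mackey, Kernel thinning, arXiv:2105.05842.

[5] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol and C. J. Oates, Stationary MMD points, arXiv:2505.20754.

[6] T. Karvonen and G. Santin, Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature, arXiv:2612.30488.

[7] F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini, Sharp rates of MMD empirical estimation with power kernels, arXiv:2605.18497.

[8] J. S. Brauchart, E. B. Saff, I. H. Sloan and R. S. Womersley, QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere, Math. Comp., 83 (2014), 2821–2851.

[9] The positivity barrier in empirical-to-Gaussian approximation, preprint, arXiv:2612.19842.

[10] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

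[11] T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp., 34 (1980), 441–463.

[12] P. D. Seymour and T. Zaslavsky, Averaging sets: a generalization of mean values and spherical designs, Adv. Math., 52 (1984), 213–240.

[13] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, Local search heuristics for $k$-median and facility location problems, SIAM J. Comput., 33 (2004), 544–562.

[14] D. Krieg and M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, arXiv:2009.11275.

[15] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Appl. Math., 3 (1981), 1–8.
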